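# A Rank Dichotomy for Hierarchical Control of Autoregressive Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be steered towards a formal language by computing the probability that a hidden Markov model (HMM) completes the current prefix to a valid word of length $n$. For a regular language, this takes only products of the HMM's transition matrix with vectors. For an $LR(k)$ grammar, the known method multiplies matrices indexed by pairs of hidden states. This paper asks which grammars need the matrices.

We prove that for every fixed deterministic context-free language, the Hankel rank of its words of length $n$ is either polynomially bounded or exponential on a set of lengths with bounded gaps. In the first case, exact steering takes $n^{O(1)}$ matrix-vector products, however large the HMM is. In the second, with $|Z|$ hidden states and a suitable $n=\Theta(\log|Z|)$, exact deterministic inference needs $\Omega(|Z|/\log|Z|)$ such products. Division-free arithmetic circuits then need size $|Z|^{\omega-o(1)}$, where $\omega$ is the exponent of matrix multiplication. The rank gap fails for general context-free languages. Its proof rests on a growth alternative for algebras of matrices over noncommutative power series.

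## 1 Introduction

Tractable control of a language model uses a distilled HMM to predict whether a constraint will eventually be satisfied. These HMMs can have tens of thousands of hidden states, so the dependence of inference on the number of states $|Z|$ matters as much as its dependence on the output length $n$.

Ctrl-G (Zhang et al., 2024) handles constraints given by deterministic finite automata (DFAs), and it caches vectors of length $|Z|$. PASTA-G (Scribner, Vergari and Belle, 2026) handles deterministic pushdown automata (DPDAs), and it caches $|Z|\times|Z|$ matrices. Its authors motivate the method by observing that unfolding a DPDA into a DFA can take exponentially many states.

That observation concerns one construction. A particular language may have a much smaller representation, especially if its states can be combined linearly. It might also fall between the two extremes and need $n^{\log n}$ or $2^{\sqrt n}$ vectors.

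This paper shows that no deterministic context-free language (DCFL) falls between them. Each is either **narrow**, so that polynomially many vectors suffice, or **wide**, so that exact inference contains matrix multiplication already at logarithmic lengths. The narrow class is strictly larger than the class with polynomial-size DFAs. Throughout, the language and its alphabet are fixed, and constants may depend on them.

## 2 Prior work

Let $\alpha$ be the event $x_{1:n}\in L$. Zhang et al. (2023) sample each token according to

$$p(x_t\mid x_{<t},\alpha)\propto p_{\rm HMM}(\alpha\mid x_{1:t})\cdot p_{\rm LM}(x_t\mid x_{<t}).$$

We call the first factor the *steering weight*, and from now on $p$ denotes the HMM. Its transition matrix is $T[z,z']=p(z_{t+1}=z'\mid z_t=z)$. The diagonal matrix $E_\sigma$ holds the probabilities of emitting $\sigma$.

For a DFA, Zhang et al. (2024) obtain the weights by a backward recursion that applies $T$ to one vector per automaton state and position. For a DPDA, Scribner et al. (2026) tabulate the probability of removing one stack symbol in a given number of tokens, for every initial and final hidden state.

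Scribner et al. state a construction time for this table that is quadratic in $|Z|$. However, composing two of its entries is a product of $|Z|\times|Z|$ matrices. Theorem 4 shows that, for a wide language, no division-free arithmetic circuit attains the quadratic bound unless $\omega=2$.

## 3 Deterministic pushdown automata

A DPDA consists of

- finite sets $Q$, $\Sigma$ and $\Gamma$ of states, tokens and stack symbols;
- an initial configuration $(q_0,\gamma_0)\in Q\times\Gamma$;
- finitely many transitions $(q,\sigma,v,q',V)$, each of which reads $\sigma\in\Sigma\cup\{\epsilon\}$, moves from $q$ to $q'$, and replaces the top symbol $v$ by $V\in\Gamma^*$.

There is at most one transition for each $(q,\sigma,v)$. An $\epsilon$ transition at $(q,v)$ excludes all other transitions there. Acceptance is by empty stack. Every DCFL is accepted in this way once an end marker is appended (Hopcroft and Ullman, 1979).

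Fix a field $K$. Let $R=K\langle\!\langle\Sigma\rangle\!\rangle$ be the ring of power series in the noncommuting variables $\Sigma$. We identify a language with the sum of its words, and write $u^{-1}L=\{v:uv\in L\}$ for a *residual*. The *order* $\operatorname{ord}M$ of a matrix over $R$ is the length of the shortest word with a nonzero coefficient in some entry, with $\operatorname{ord}0=\infty$. Thus $\operatorname{ord}(MM')\ge\operatorname{ord}M+\operatorname{ord}M'$.

Let $P_V[q,q']$ be the set of words that take $(q,V)$ to $(q',\epsilon)$. By determinism, the entries in a row of $P_V$ are disjoint and their union is prefix-free. Cutting a run where it first uncovers $W$ therefore gives $P_{VW}=P_VP_W$ over $R$. For the same reason, every column $X$ of languages satisfies

$$\pi\in P_V[q,q']\implies \pi^{-1}\big((P_VX)[q]\big)=X[q']. \tag{1}$$

These are the deterministic matrices used by Sénizergues (2001).

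## 4 Representation of DPDAs using weighted automata

A backward recursion does not need its automaton to be deterministic, or its weights to be nonnegative. It only needs matrices $W_{t,\sigma}$ such that

$$\mathbf 1[x_{1:n}\in L]=W_{1,x_1}W_{2,x_2}\cdots W_{n,x_n}, \tag{2}$$

where the first factor is a row and the last is a column. The *width* of this weighted automaton is the largest dimension of its matrices.

Define the Hankel matrices and the *Hankel rank* of $L$ by

$$H_{n,t}[u,v]=\mathbf 1[uv\in L]\quad(u\in\Sigma^t,\ v\in\Sigma^{n-t}),\qquad h_L(n)=\max_t\operatorname{rank}_K H_{n,t}.$$

When $L$ has a word of length $n$, the least possible width is $h_L(n)$ (Fliess, 1974; Nisan, 1991). A DFA needs a state for every distinct nonzero row of $H_{n,t}$, whereas a weighted automaton needs only a basis of the rows. Counting inequivalent stacks therefore does not determine the width.

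## 5 The cost of exact inference over deterministic pushdown automata

### 5.1 The rank gap

**Theorem 1.** *For every DCFL $L$ and field $K$, exactly one of the following holds.*

- ***Narrow:** $h_L(n)$ is bounded by a polynomial in $n$.*
- ***Wide:** there are $c>0$ and an infinite set $\mathcal N$ of lengths, with bounded gaps, such that $h_L(n)\ge2^{cn}$ for all $n\in\mathcal N$.*

*In the wide case, $c$ and $\mathcal N$ can be chosen so that each $n\in\mathcal N$ has a witness of the following form. There are $N\ge2^{cn}$ words $u_i$ of one length, $N$ words $v_j$ of one length, and a word $\theta$ with $|\theta|\ge4$, such that $|u_i\theta v_j|=n$ and the matrix $H[i,j]=\mathbf 1[u_i\theta v_j\in L]$ is invertible over $K$.*

Linear combinations of stacks form an algebra of matrices over $R$. Appendix B derives Theorem 1 from a general result about such algebras.

An algebra is *PI* if some nonzero noncommutative polynomial vanishes on all tuples of its elements. Call $x_0,x_1$ an *expanding pair* if there is a constant $C$ such that, for every $k\ge1$, each nontrivial $K$-linear combination of the $2^k$ products $x_{i_1}\cdots x_{i_k}$ has order at most $Ck$.

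**Theorem 2.** *Every unital $K$-subalgebra of $M_d(R)$ is PI or contains an expanding pair.*

The bound on the order is what allows us to work with a fixed output length. It makes the independence of the products visible on words of linear length.

The proof, in Appendix C, reduces to an algebra of $r\times r$ matrices whose nonzero elements all have full rank. It then compares the modules $xR^r$. If two of them meet only in zero, their generators give an expanding pair. If every two overlap, the algebra embeds in matrices over a commutative ring.

For the rest of this section, $K=\mathbb R$.

### 5.2 Narrow constraints

**Theorem 3.** *Let $L$ be narrow. There is a randomized preprocessing step, independent of the HMM, that takes time $n^{O(1)}$ and fails with probability at most $2^{-n}$. After it succeeds, all next-token steering weights along any generated sequence can be computed exactly using*

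- *$n^{O(1)}$ products of $T$ or $T^\top$ with a vector, and*
- *$|Z|\,n^{O(1)}$ further arithmetic operations and stored numbers.*

*In particular, $|Z|^2n^{O(1)}$ arithmetic operations suffice.*

*Proof.* Appendix A constructs equation 2 with width $h_L(n)$. Let $\beta_n$ be the all-ones row of length $|Z|$, and put

$$\beta_{t-1}=\Big(\sum_\sigma W_{t,\sigma}\,\beta_t\,E_\sigma\Big)T^\top .$$

By backward induction, column $z$ of $\beta_t$ is the expectation of $W_{t+1,x_{t+1}}\cdots W_{n,x_n}$ given $z_t=z$. Let $\phi_t[z]=p(x_{1:t},z_t=z)$, so that $\phi_t=E_{x_t}T^\top\phi_{t-1}$. For a prefix of positive probability,

$$p(\alpha\mid x_{1:t})=\frac{W_{1,x_1}\cdots W_{t,x_t}\,\beta_t\,\phi_t}{\sum_z\phi_t[z]}.$$

Each backward step applies $T$ to at most $h_L(n)$ vectors. Each forward step applies $T^\top$ to one vector, shared by all candidate tokens. ∎

### 5.3 Wide constraints

**Theorem 4.** *Let $L$ be wide, let $n\in\mathcal N$, and suppose that $N=\min(\lfloor2^{cn}\rfloor,\lfloor|Z|/n\rfloor)\ge3$. Consider computing $p(\alpha)$ exactly for all HMMs with $|Z|$ states.*

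*(a) A deterministic algorithm that accesses $T$ only through products of $T$ or $T^\top$ with vectors needs at least $N-1$ products in the worst case.*

*(b) A division-free arithmetic circuit over $\mathbb R$ needs at least $(N-2)^\omega/6$ multiplications.*

*Proof.* Restrict the witness of Theorem 1 to an invertible $N\times N$ submatrix $H$. Build an HMM with states $(t,i)$ for $1\le t\le n$ and $1\le i\le N$, leaving any other states unreachable. State $(t,i)$ emits the $t$-th token of $u_i\theta v_i$.

The chain starts uniformly in layer $1$, advances one layer per token, and stays put in layer $n$. It preserves $i$, except at three transitions inside $\theta$, where it uses stochastic matrices $F_1,F_2,F_3$. Then

$$N\,p(\alpha)=\operatorname{tr}(H^\top F_1F_2F_3). \tag{3}$$

(a) Take $F_2=F_3=I$, and let every entry of $F_1$ be $1/N$. Each answer depends on $F_1$ only through one product $F_1b$ or $a^\top F_1$. Let $S_{\rm left}$ be the span of these vectors $a$. Let $S_{\rm right}$ be the span of these vectors $b$ together with the all-ones vector.

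After fewer than $N-1$ queries, the dimensions of the two spaces sum to less than $N$. Since $H$ is invertible, $H(S_{\rm right}^\perp)\not\subseteq S_{\rm left}$. So there are $a\perp S_{\rm left}$ and $b\perp S_{\rm right}$ with $a^\top Hb\ne0$. Adding a small multiple of $ab^\top$ to $F_1$ keeps it stochastic and preserves every answer, but changes the value in equation 3.

(b) Both sides of equation 3 are polynomials, so the circuit satisfies it for all real matrices with row sums $1$. Take an invertible $S$ whose first column is all ones, and substitute $F_i=S\operatorname{diag}(1,Y_i)S^{-1}$. Up to an additive constant, the result is $\operatorname{tr}(H'Y_1Y_2Y_3)$. Here $H'$ is $S^{-1}H^\top S$ without its first row and column, so it has rank at least $m=N-2$.

A further linear substitution gives $\operatorname{tr}(Y_1'Y_2'Y_3')$ for arbitrary $m\times m$ matrices. Neither substitution adds a nonscalar multiplication. The derivatives with respect to $Y_3'$ are the entries of $Y_1'Y_2'$, and computing them at most triples the number of nonscalar multiplications (Baur and Strassen, 1983). Multiplying $m\times m$ matrices takes at least $m^\omega/2$ nonscalar multiplications (Bürgisser et al., 1997, Chapters 14–15). ∎

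Since $\mathcal N$ has bounded gaps, we can choose $n=\Theta(\log|Z|)$ in it with $2^{cn}\ge|Z|$. The two bounds become $\Omega(|Z|/\log|Z|)$ and $|Z|^{\omega-o(1)}$.

Both are nearly attained. With $|Z|$ queries one can read all of $T$, and the inside algorithm for an unambiguous grammar uses $O(n^2)$ matrix products. If $\omega=2$, the circuit exponents of the two classes coincide, but the separation in part (a) remains.

## 6 Examples

**Dyck-1 is narrow.** A nonzero row of $H_{n,t}$ depends only on the nesting depth, so $h_L(n)\le n+1$. The exponential cost that Scribner et al. report for Ctrl-G on this language comes from their enumeration of stack strings. A depth counter avoids it.

**Dyck-2 is wide.** The $2^k$ strings of $k$ opening brackets, paired with their matching closing strings, give an identity submatrix of $H_{2k,k}$.

**A narrow language can need exponential DFAs.** Let $L$ consist of the words $w\#c^j$ with $w\in\{a,b\}^*$ and $1\le j\le|w|$, where the $j$-th letter from the end of $w$ is $a$. A DPDA pushes $w$ and pops one letter for each $c$.

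On the rows $u\in\{a,b\}^t$, each column of $H_{n,t}$ is constant or equals $\mathbf 1[u_i=a]$ for one position $i$. All other rows vanish outside the column $c^{n-t}$. Hence $h_L(n)\le n+2$.

Now take $t=\lfloor(n-1)/2\rfloor$. For each $i\le t$ with $i\equiv n\pmod2$, the suffix $a^{(n+i)/2-1-t}\#c^{(n-i)/2}$ tests $u_i$. A DFA for $L\cap\Sigma^n$ therefore needs at least $2^{\lfloor t/2\rfloor}$ states.

**The gap fails for nondeterministic automata.** Consider the context-free language of words

$$a^{g_1}b\cdots a^{g_k}b\;\#\;a^{f_1}b\cdots a^{f_l}b\qquad\text{with }g_i=f_j\ge1\text{ for some }i,j.$$

A row is determined by the set of completed lengths $g_i$, the length of the current block, and a bounded number of flags. There are $2^{O(\sqrt n)}$ sets of positive integers with sum at most $n$, so $h_L(n)\le2^{O(\sqrt n)}$.

Conversely, for a suitable $m=\Theta(\sqrt n)$, encode a subset of $\{1,\dots,m\}$ on each side of $\#$, padding with $b$. The resulting submatrix is the all-ones matrix minus the invertible matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)^{\otimes m}$. Its rank is at least $2^m-1$. Thus $h_L(n)=2^{\Theta(\sqrt n)}$.

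## 7 Related Work

The number of words in a context-free language grows polynomially or exponentially (Incitti, 2001; Bridson and Gilman, 2002). This does not determine the Hankel rank, since both Dyck languages have exponentially many words.

Glaister and Shallit (1998) study the size of finite automata that agree with a context-free language up to a given length. Ganardi (2019) proves a space trichotomy for visibly pushdown languages over variable-size sliding windows. Those works count automaton states or equivalence classes. Theorem 1 must control all linear dependencies among residuals, and it covers every DCFL.

For $d=1$, the growth alternative in Theorem 2 follows from the classical fact that two noncommuting power series generate a free algebra (see Cohn, 2006). We do not know of an earlier version for matrices. Our proof borrows several ideas:

- Lemma 5 is a form of Cohn's inverse weak algorithm.
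- Obtaining independent products from disjoint right ideals goes back to Jategaonkar (1969).
- Passing to an element of least rank is standard in the theory of prime rings.
- The finite module in Appendix C.2 is modelled on the centralizer theorems of Cohn and of Bergman (1969).

Reductions from Boolean matrix multiplication are known for Dyck reachability (Chatterjee et al., 2018), and the query model of Theorem 4(a) is studied by Sun et al. (2019). The reductions in Section 5.3 use standard techniques. The contribution of Theorem 1 is that they apply, at logarithmic length, to every DCFL of superpolynomial Hankel rank. In another direction, Sun and Meel (2026) extend HMM steering to nondeterministic finite automata by sampling.

## 8 Future areas of research

### 8.1 Deciding the class

Our proof gives no procedure for deciding whether a given DPDA is narrow. Such a procedure would let a decoder choose its inference method from the grammar alone.

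### 8.2 Other future areas of research

Unambiguous grammars also admit exact HMM inference, and we do not know whether the rank gap extends to them. Our lower bounds concern exact inference, so approximate steering of wide languages may be cheaper. Finally, the automata in Theorem 3 may have negative weights, and we have not studied their behaviour in floating point.

## A Construction of the weighted automaton

This is the usual reconstruction of an automaton from its Hankel matrices (compare Beimel et al., 2000). If $L\cap\Sigma^n$ is empty, all steering weights are zero. Otherwise, write $H_t=H_{n,t}$ and $r_t=\operatorname{rank}H_t$.

A *product vector* is a tensor product of vectors in $\mathbb Q^\Sigma$, one for each position. Multiplying $H_t$ by product vectors on both sides gives a weighted count of $L\cap\Sigma^n$ under fully factorized weights. The inside algorithm on an unambiguous grammar computes this count in polynomial time.

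Suppose that $U_t$ has $r_t$ product vectors as rows, $S_t$ has $r_t$ product vectors as columns, and $G_t=U_tH_tS_t$ is invertible. Here $U_0=(1)$. Every $g$ in the row space of $H_t$ then satisfies $g=gS_tG_t^{-1}U_tH_t$. With $e_\sigma$ the unit row for $\sigma$, define

$$W_{t,\sigma}=(U_{t-1}\otimes e_\sigma)H_tS_tG_t^{-1}.$$

By induction on $t$, row $x_{1:t}$ of $H_t$ equals $W_{1,x_1}\cdots W_{t,x_t}U_tH_t$. Absorbing the scalar $U_nH_n$ into the last factor gives equation 2.

To find $U_t$ and $S_t$, let $m$ be a polynomial upper bound on $h_L(n)$. Draw $m$ product vectors on each side, with the entries of their factors uniform in $\{1,\dots,2^nmn(n+1)\}$. Multiplying $H_t$ by them gives an $m\times m$ matrix. Its leading $r_t\times r_t$ minor is a polynomial of degree at most $mn$ in the random entries. This polynomial is nonzero, because unit vectors are product vectors.

By the Schwartz–Zippel lemma, all $n+1$ minors are nonzero with probability at least $1-2^{-n}$. In that event, $r_t$ is the rank of the $m\times m$ matrix, and we keep the first $r_t$ vectors on each side.

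## B Derivation of Theorem 1 from Theorem 2

We may assume that $L$ is nonempty and accepted by empty stack. Appending an end marker shifts lengths by one and preserves the Hankel rank. In a witness with $N\ge2$, the marker occurs only at the end of each $v_j$, so it can be deleted again.

### B.1 Residuals as matrix products

A *head* is a pair $s=(q,v)\in Q\times\Gamma$. Let $s_0=(q_0,\gamma_0)$. We define a finite graph on the heads.

Take a transition $(q,\sigma,v,q',v_1\cdots v_m)$, a position $1\le i\le m$, and a state $q''$ with $P_{v_1\cdots v_{i-1}}[q',q'']\ne0$. Fix a word $\pi$ in this entry. Add an edge $a$ from $(q,v)$ to $(q'',v_i)$ with labels

$$\mathrm{in}(a)=\sigma\pi,\qquad \mathrm{st}(a)=v_{i+1}\cdots v_m .$$

Reading $\mathrm{in}(a)$ takes $(q,v)$ to $(q'',v_i\,\mathrm{st}(a))$. We write paths from right to left, as $w=a_k\cdots a_1$. Put $\mathrm{in}(w)=\mathrm{in}(a_1)\cdots\mathrm{in}(a_k)$ and $\mathrm{st}(w)=\mathrm{st}(a_k)\cdots\mathrm{st}(a_1)$.

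An *index* is a pair $((q,v),p)$ with $p\in Q$ and $P_v[q,p]\neq0$. Let $d$ be the number of indices. For an edge $a$ from $s$ to $s'$, define $M_a\in M_d(R)$ by

$$M_a[(s',p'),(s,p)]=P_{\mathrm{st}(a)}[p',p],$$

with all other entries zero. If $(s',p')$ is an index and this language is nonempty, then $(s,p)$ is also an index. Restricting to indices therefore loses no terms in products.

Let $X_\epsilon$ be the column with $1$ at the indices $(s_0,p)$ and $0$ elsewhere. Put $M_w=M_{a_k}\cdots M_{a_1}$ and $X_w=M_wX_\epsilon$. This column is zero unless $w$ is a path from $s_0$. If $w$ ends at $s=(q,v)$, then $X_w[(s,p)]$ is the language accepted from $(p,\mathrm{st}(w))$, the other entries vanish, and

$$\mathrm{in}(w)^{-1}L=\sum_pP_v[q,p]\,X_w[(s,p)]. \tag{4}$$

Conversely, let $|u|\le n$, and suppose that $u^{-1}L$ is neither $\emptyset$ nor $\{\epsilon\}$. Consider the configuration just after $u$ is read. Trace its top symbol back to the transition that pushed it, then do the same for the symbol consumed by that transition, and so on. This gives a path $w$ from $s_0$ that produces the same configuration.

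At most $n$ edges of $w$ correspond to parts of the run that read input. No head repeats along a stretch that reads nothing, since the automaton would then make $\epsilon$ moves forever. Hence $|w|\le(n+1)|Q||\Gamma|$, and $u^{-1}L$ is given by equation 4.

It follows that $L$ is narrow whenever $\operatorname{span}_K\{X_w:|w|\le k\}$ has polynomially bounded dimension.

### B.2 Applying the alternative

Let $\mathcal A$ be the unital algebra generated by the $M_a$. Part of $\mathcal A$ may be invisible on the columns $X_w$, so we first remove that part. We use Lemma 5 and the skew field $D$ from Appendix C.1.

Choose finitely many columns $X_w$ that span the right $D$-space generated by all of them, and collect them in a matrix $\hat X$. The rows of $\hat X$ generate a free left $R$-module. Let the rows of $Y$ be a basis of it.

There are matrices $J,J'$ over $R$ with $\hat X=JY$ and $Y=J'\hat X$. Then $J'J=I$ and $JJ'\hat X=\hat X$, so $JJ'X=X$ for every $X\in\mathcal AX_\epsilon$.

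Put $\rho(a)=J'aJ$. For every such $X$ we have $\rho(a)J'X=J'aX$. Consequently $\rho(a)\rho(b)Y=\rho(ab)Y$. The rows of $Y$ are independent, so $\rho$ is a unital homomorphism. Moreover,

$$aX_\epsilon=J\rho(a)J'X_\epsilon,\qquad \operatorname{ord}(a\hat X)\le\operatorname{ord}(\rho(a)Y)\le\operatorname{ord}\rho(a)+O(1), \tag{5}$$

where the last step is the left-hand version of Lemma 5(b).

Apply Theorem 2 to $\rho(\mathcal A)$. In a finitely generated PI algebra over a field, the products of at most $k$ generators span a space of polynomially bounded dimension (Berele, 1982). So if $\rho(\mathcal A)$ is PI, equation 5 and Appendix B.1 show that $L$ is narrow.

Otherwise, lift an expanding pair to $x_0,x_1\in\mathcal A$. By equation 5, the $2^k$ matrices $x_{i_1}\cdots x_{i_k}\hat X$ remain independent when truncated to words of length $O(k)$. They have a fixed number of columns, each in the span of the $X_w$ with $|w|=O(k)$.

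For an index $y$, let $\delta_y(k)$ be the dimension of the span of the series $X_w[y]$ with $|w|\le k$, truncated to words of length at most $k$. This function is nondecreasing, and we have shown that $\sum_y\delta_y(k)\ge2^{\Omega(k)}$.

### B.3 Reaching a prescribed length

Call an index $y$ *deep* if there are an index $x$, a nonempty path $g$ and a path $b$ with $M_g[x,x]\ne0$ and $M_b[x,y]\ne0$.

If $|w_1|=d$ and $M_{w_1}[y',y]\neq0$, then $y$ is deep, because a sequence of $d+1$ indices has a repetition. For such $w_1$, therefore,

$$X_{w_1w_2}[y']=\sum_{y\text{ deep}}M_{w_1}[y',y]\,X_{w_2}[y].$$

There are boundedly many paths of length at most $d$, so $\delta_{y'}(k)=O\big(1+\sum_{y\text{ deep}}\delta_y(k)\big)$. Hence, for every large $k$, some deep index $y$ has $\delta_y(k)\ge2^{\Omega(k)}$.

For each deep $y$, fix $g$, $b$ and $x=((q,v),p)$ as above. Also fix words $\tau\in P_v[q,p]$, $\pi\in M_g[x,x]$ and $\eta\in M_b[x,y]$. Define

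$$\theta_i=\mathrm{in}(b)\,\mathrm{in}(g)^i\,\tau\,\pi^i\,\eta .$$

The word $\mathrm{in}(g)$ is nonempty. Otherwise $(q,v)$ would start an infinite $\epsilon$ run, contradicting the existence of $\tau$. The lengths $|\theta_i|$ therefore form an arithmetic progression with positive difference.

Apply equation 4 to the path $g^ibw$, and then apply equation 1 repeatedly. For every path $w$ from $s_0$ to the head of $y$, and every $i\ge0$, this gives

$$(\mathrm{in}(w)\,\theta_i)^{-1}L=X_w[y].$$

Consider the matrix $\mathbf 1[\mathrm{in}(w)\,\theta_i\,z\in L]$, over these paths with $|w|\le k$ and all words $z$ with $|z|\le k$. It does not depend on $i$, and its rank is $\delta_y(k)$. Split its rows by $|\mathrm{in}(w)|$ and its columns by $|z|$. One of the $O(k^2)$ blocks has rank $2^{\Omega(k)}$, and we take an invertible submatrix of that size. Its prefix and suffix lengths sum to at most $Ck$, for a constant $C$.

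Given a large $n_0$, take $k=\lfloor n_0/(2C)\rfloor$. Choose the least $i$ that makes the total length $n$ at least $n_0$. Then $n=n_0+O(1)$, $|\theta_i|\ge4$, and the submatrix has size $2^{\Omega(n)}$. This is the required witness. ∎

## C Proof that an algebra of matrices over $R$ is PI or contains an expanding pair

### C.1 Submodules of $R^d$

Columns form right modules. Reversing words and transposing gives the same statements for left modules of rows.

**Lemma 5.**

*(a) A submodule of $R^d$ with $m$ generators is free. Its rank is well defined and at most $m$.*

*(b) If a matrix $M$ is injective on $R^m$, there is a constant $C$ with $\operatorname{ord}(Mv)\le\operatorname{ord}v+C$ for all $v\in R^m$.*

*(c) Every ascending chain of submodules of $R^d$, each with at most $m$ generators, stabilizes.*

*(d) For each finitely generated $P\subseteq R^d$ there is a $k_0$ with the following property. If $N\subseteq R^d$ is finitely generated, all its elements have order at least $k_0$, and $\operatorname{rank}(P\cap N)\ge\operatorname{rank}N$, then $N\subseteq P$.*

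*Proof.* A *monomial* is a word placed in one coordinate. Order monomials by length, then by coordinate, then lexicographically. Let $\mathrm{lm}(v)$ be the least monomial of a nonzero $v$. For nonzero $f\in R$ we have $\mathrm{lm}(vf)=\mathrm{lm}(v)\,\mathrm{lm}(f)$. Call a family $n_1,\dots,n_l$ *standard* if no $\mathrm{lm}(n_i)$ is a prefix of another.

In a standard family, the leading monomials of the nonzero terms $n_if_i$ are distinct. The family is therefore a basis of the module $N$ that it generates, and

$$\operatorname{ord}\sum_in_if_i=\min_i(\operatorname{ord}n_i+\operatorname{ord}f_i). \tag{6}$$

The set $\mathrm{lm}(N)$ of leading monomials consists of the right extensions of the $\mathrm{lm}(n_i)$, so it has exactly $l$ prefix-minimal elements. By equation 6 and the completeness of $R$, the module $N$ is closed under limits in the order topology. Cancelling leading monomials one at a time then gives

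$$N\subseteq N'\text{ and }\mathrm{lm}(N)=\mathrm{lm}(N')\implies N=N'. \tag{7}$$

(a) We find a standard basis by induction on $m$. While $\mathrm{lm}(n_i)=\mathrm{lm}(n_j)z$ for some $i\ne j$ and some word $z$, subtract a scalar multiple of $n_jz$ from $n_i$ to cancel that monomial. If a generator becomes zero, apply the induction hypothesis. If the process stops, the family is standard.

If the process runs forever, the generators changed infinitely often tend to zero. The others eventually stay fixed and generate a submodule that is dense in $N$. This submodule has fewer than $m$ generators, so by induction it has a standard basis and is closed. It therefore equals $N$.

Any two bases have the same size, as we see by taking constant terms in the change-of-basis matrices.

By (a), every map between finitely generated free modules has free image. Its kernel is thus a finitely generated free direct summand with a free complement. Applied to $P\oplus N\to P+N$, this shows that $P\cap N$ is finitely generated and

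$$\operatorname{rank}(P+N)=\operatorname{rank}P+\operatorname{rank}N-\operatorname{rank}(P\cap N). \tag{8}$$

(b) Let the columns of $MU$ be a standard basis of $MR^m$, and write $Mv=MUv'$. Injectivity gives $v=Uv'$, so $\operatorname{ord}v'\le\operatorname{ord}v$. Now apply equation 6.

(c) Consider the union of the sets of leading monomials along the chain. Each of its prefix-minimal elements is prefix-minimal in all sufficiently late members. There are therefore at most $m$ of them, and they all appear at some finite stage. Apply equation 7.

(d) Let $k_0$ exceed the orders of the elements of a standard basis of $P$. A monomial shorter than $k_0$ lies in $\mathrm{lm}(P+N)$ exactly when it lies in $\mathrm{lm}(P)$. So the prefix-minimal elements of $\mathrm{lm}(P)$ remain prefix-minimal in $\mathrm{lm}(P+N)$. By equation 8, $\operatorname{rank}(P+N)\le\operatorname{rank}P$, so there are no others. Equation 7 gives $P+N=P$. ∎

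Part (a) says that $R$ is a *semifir*. We use one published theorem about such rings.

**Cohn's embedding theorem** (Cohn, 2006, Chapter 7). *A semifir $R$ embeds in a skew field $D$ such that every matrix over $R$ of rank $r$ over $D$ factors over $R$ as $BC$, where $B$ has $r$ columns and $C$ has $r$ rows.*

Ranks of matrices below are taken over $D$. For a module $N\subseteq R^d$, let $\dim N$ be the dimension of its right $D$-span. If $N$ is finitely generated, then $\dim N\le\operatorname{rank}N$.

Equality holds for $N=xR^r\cap yR^r$ when $x,y\in M_r(R)$ are invertible over $D$. Indeed, the kernel of $(v,v')\mapsto xv-yv'$ has a basis that extends to a basis of $R^{2r}$, and is therefore independent over $D$. The map $(v,v')\mapsto xv$ sends this kernel onto $N$ and is injective on its $D$-span.

### C.2 Algebras in which every two images overlap

**Lemma 6.** *Let $\Lambda\subseteq M_r(R)$ be a subalgebra, possibly without identity, whose nonzero elements are invertible over $D$. Suppose that $xR^r\cap yR^r\ne0$ for all nonzero $x,y\in\Lambda$. Then, for some $j\ge1$, there are*

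- *a unital subalgebra $\mathcal O\subseteq M_j(R)$ isomorphic to $K$ or $K[[t]]$,*
- *a free left $\mathcal O$-module $\mathcal M\subseteq M_j(R)$ of finite rank, and*
- *matrices $G$ and $F$ over $D$,*

*such that $z\mapsto GzF$ is an injective $K$-linear map from $\Lambda$ into $\mathcal M$.*

*Proof.* If no nonzero element of $\Lambda$ has positive order, taking constant terms shows that $\Lambda$ is finite-dimensional. Then take $\mathcal O=K$, $\mathcal M=\Lambda$ and $G=F=I$. Otherwise, fix a nonzero $a\in\Lambda$ with $\operatorname{ord}a\ge1$.

**Step 1: the overlaps share a subspace.** Choose nonzero $x,y\in\Lambda$ that minimize $j=\dim(xR^r\cap yR^r)$. By hypothesis, $j\ge1$. Put

$$N_k=xR^r\cap ya^kR^r .$$

By minimality, these nested modules all have dimension $j$. They therefore have rank $j$ and the same $D$-span. The elements of $N_k$ have order at least $k$.

For nonzero $z\in\Lambda$, the module $xzR^r\cap N_k=xzR^r\cap ya^kR^r$ has rank at least $j$. Lemma 5(d) gives $N_k\subseteq xzR^r$ for all large $k$. Writing $N'_k=x^{-1}N_k\subseteq R^r$, we obtain

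$$N_k'\subseteq zR^r\quad\text{for each nonzero }z\in\Lambda\text{ and all large }k. \tag{9}$$

Let $V$ be the common $D$-span of the $N'_k$, so that $N_0$ spans $xV$. Applying equation 9 to $x$ and $y$ gives $V\subseteq xV$, and hence $V=xV$. Applying it to $zx$ and $zy$ gives $N'_k\subseteq zN_0$ for large $k$. Thus $zV=V$ for every nonzero $z\in\Lambda$.

**Step 2: restriction to that subspace.** Let $N=V\cap R^r$. Consider the submodules of $N$ that have $j$ generators and span $V$. The module $N_0'$ is one of them, so by Lemma 5(c) there is a maximal one, $FR^j$.

For $v\in N$, the matrix $[F\ v]$ has rank $j$. By Cohn's theorem it factors through an $r\times j$ matrix over $R$. The columns of that matrix span $V$, so they lie in $N$. Maximality gives $v\in FR^j$. Hence $N=FR^j$.

Let $G$ be a left inverse of $F$ over $D$. Since $zN\subseteq N$, there is a unique $\bar z\in M_j(R)$ with $zF=F\bar z$, namely $\bar z=GzF$. The map $z\mapsto\bar z$ is an algebra homomorphism, and it sends nonzero elements to matrices invertible over $D$. Let $\bar\Lambda$ be its image.

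Because $zV=V$, we have $zR^r\cap V=zN$. By equation 9, $zN\cap z'N$ contains some $N_k'$ whenever $z,z'\neq0$. Therefore

$$\dim(\bar zR^j\cap\bar z'R^j)=j\qquad\text{for all nonzero }z,z'\in\Lambda. \tag{10}$$

Finally, $F\bar a^k=a^kF$ has order at least $k$. By Lemma 5(b), some power $b$ of $\bar a$ has positive order.

**Step 3: division by $b$.** Define

$$\Omega=\{u\in M_j(R):b^iu\in\bar\Lambda\text{ for some }i\ge0\}.$$

This is a $K$-vector space containing $\bar\Lambda$. Let $k_0$ be given by Lemma 5(d) for $P=bR^j$.

Take a nonzero $u\in\Omega$, with $b^iu\in\bar\Lambda$. Equation 10 for $b^{i+1}$ and $b^iu$ shows that $bR^j\cap uR^j$ has dimension $j$. If $\operatorname{ord}u\ge k_0$, Lemma 5(d) gives $u=bu'$ with $u'\in M_j(R)$. Then $b^{i+1}u'\in\bar\Lambda$, so $u'\in\Omega$.

There are finitely many words shorter than $k_0$. So finitely many $u_1,\dots,u_m\in\Omega$ span $\Omega$ modulo its elements of order at least $k_0$. Every $u\in\Omega$ can then be written as

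$$u=\sum_i\lambda_iu_i+bu',\qquad\lambda_i\in K,\ u'\in\Omega.$$

Iterating this expression converges, because $\operatorname{ord}b\ge1$. Hence $\Omega\subseteq\mathcal M=\sum_i\mathcal Ou_i$, where $\mathcal O=K[[b]]$.

A nonzero power series in $b$ is a power of $b$ times a unit, so it is invertible over $D$. Thus $\mathcal O\cong K[[t]]$, and $\mathcal M$ is torsion-free. A finitely generated torsion-free module over this principal ideal domain is free. ∎

We now prove Theorem 2 for $\mathcal A\subseteq M_d(R)$, by induction on $d$. Recall that $\mathcal A$ is *prime* if the product of two nonzero ideals is always nonzero. Equivalently, $x\mathcal Ay\ne0$ whenever $x,y\neq0$.

### C.3 Case 1: The algebra is not prime

Take nonzero ideals with $I'I=0$, and let $W$ be the module of rows $v$ over $R$ with $vI=0$. Finitely many columns of elements of $I$ span the same $D$-space as all of them, so $W$ is the left kernel of a single matrix. It is therefore a free direct summand with a free complement.

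The module $W$ is nonzero because $I'\ne0$, and proper because $I\ne0$. It also satisfies $W\mathcal A\subseteq W$. A basis adapted to $W$ makes $\mathcal A$ block triangular, with two smaller diagonal blocks. This change of basis is a conjugation in $GL_d(R)$, so it preserves orders.

Apply the induction hypothesis to the two algebras of diagonal blocks. The order of a matrix is at most the order of any of its blocks, so an expanding pair in either one lifts to $\mathcal A$. Otherwise both satisfy polynomial identities. The product of these two identities, taken in the appropriate order, vanishes on $\mathcal A$.

### C.4 Case 2: The algebra is prime

Choose a nonzero $e\in\mathcal A$ of least rank $r$. By Cohn's theorem, $e=BC$ over $R$, where $B$ is $d\times r$, $C$ is $r\times d$, and both have rank $r$.

Let $\Lambda=C\mathcal AB\subseteq M_r(R)$. It is an algebra, because $(CaB)(Ca'B)=C(aea')B$. The rank of $CaB$ equals that of $eae$, which is $0$ or $r$ by minimality. So the nonzero elements of $\Lambda$ are invertible over $D$.

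**Two images are disjoint.** Suppose that nonzero $x_0=Ca_0B$ and $x_1=Ca_1B$ satisfy $x_0R^r\cap x_1R^r=0$. Then $[x_0\ x_1]$ is injective on $R^{2r}$. By Lemma 5(b), there is a constant $\kappa$ such that

$$\operatorname{ord}(x_0S_0+x_1S_1)\le\min(\operatorname{ord}S_0,\operatorname{ord}S_1)+\kappa$$

for all $S_0,S_1\in M_r(R)$. By induction on $k$, every nontrivial combination $S$ of the products of length $k$ in $x_0,x_1$ has order at most $\kappa k$.

Put $y_i=a_ie\in\mathcal A$, so that $Cy_i=x_iC$. The corresponding combination $\tilde S$ of products in $y_0,y_1$ satisfies $C\tilde S=SC$. The rows of $C$ are independent, so the left-hand version of Lemma 5(b) gives

$$\operatorname{ord}\tilde S\le\operatorname{ord}(SC)\le\kappa k+O(1).$$

Thus $y_0,y_1$ is an expanding pair.

**Every two images overlap.** Take $\mathcal O,\mathcal M,G,F$ from Lemma 6. For $y\in\mathcal A$, define

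$$\varphi_y:\mathcal A\to\mathcal M,\qquad\varphi_y(z)=GC\,yz\,BF,$$

and let $\mathcal F$ be the left $\mathcal O$-module spanned by these functions.

Each $\varphi\in\mathcal F$ has the form $z\mapsto\Phi zBF$ for some matrix $\Phi$ over $D$. Choose $z_1,\dots,z_l\in\mathcal A$ so that the columns of the $z_iBF$ span, over $D$, the columns of every $zBF$. Then $\varphi$ is determined by its values at the $z_i$. So $\mathcal F$ embeds in $\mathcal M^l$, and it is free of finite rank over $\mathcal O$.

The algebra $\mathcal A$ acts $\mathcal O$-linearly on $\mathcal F$ from the right, by $(\varphi\cdot x)(z)=\varphi(xz)$. This preserves $\mathcal F$ because $\varphi_y\cdot x=\varphi_{yx}$.

If $x$ acts as zero, the injectivity in Lemma 6 gives $C\mathcal Ax\mathcal AB=0$. Then $e\mathcal Ax\mathcal Ae=0$, and primeness gives $x=0$. Hence $\mathcal A$ embeds in a matrix ring over the commutative ring $\mathcal O$. Such rings are PI (Amitsur and Levitzki, 1950), which completes the proof of Theorem 2. ∎
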